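\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fee}{\bm{\Phi}}
\newcommand{\atom}{\bm{\varphi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\Prob}[1]{\mathbb{P}\{ #1 \}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\en}{en}
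\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Widening the Sparsity Gap:\\ A Factor of Two and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a generic signal built from $s$ random atoms of a weakly incoherent tight frame with dimension $m$ and redundancy $\rho$. Tropp's sparsity gap theorem states that a representation by other atoms needs more than $(1+2/\rho)s$ of them. This factor is always less than two, and it tends to one as the redundancy grows. Under the same hypotheses, this paper replaces it by the larger of $2-o(1)$ and $c\log(m/s)/\log(2\rho)$. Both bounds extend to frames that are not tight and, in tight frames, to sparsity proportional to the dimension. The second has the optimal order for bounded redundancy and $s\le m^{1-\alpha}$. An example shows that no factor above two can follow from small coherence and low sparsity alone.
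\end{abstract}

\section{Introduction}

This paper asks how many atoms it takes to rewrite a typical sparse signal without using its own atoms. We review the setting and the known answers, and then we state the new bounds.

\subsection{Dictionaries and Generic Signals}

A \emph{dictionary} is an $m\times N$ complex matrix $\Fee$ whose columns $\atom_1,\dots,\atom_N$, the \emph{atoms}, have unit norm. Its \emph{redundancy} and \emph{coherence} are
$$
\rho=\norm{\Fee}^2
\quad\text{and}\quad
\mu=\max_{u\ne v}\abs{\langle\atom_u,\atom_v\rangle}.
$$
We exclude the trivial case $\mu=0$. The dictionary is a \emph{tight frame} when $\rho=N/m$. We identify atoms with their indices. For a set $Y$ of atoms, $\Fee_Y$ is the corresponding submatrix and $\spn(Y)$ is its range. The set $Y$ \emph{represents} each signal in $\spn(Y)$.

Throughout, $S$ is a set of $s\ge1$ atoms, and a \emph{random} $S$ is uniform among such sets. A \emph{generic signal over $S$} has the form $\Fee_S\bm{x}$, where $\bm{x}$ has a density on $\CC^S$. We measure sparsity through the \emph{headroom}
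$$
D=\frac{N}{\rho s},
$$
which equals $m/s$ in a tight frame.

\subsection{Uniqueness and Uncertainty}

Two different representations of one signal must use more than $\mu^{-1}$ atoms between them. This principle grew out of \cite{DS89,DH01} and reached its general form in \cite{DE03,GN03}. When $N\ge2m$, it is informative only for $s\lesssim\sqrt m$.

Cand\`es and Romberg \cite{CR06} passed this barrier for spikes and sines by proving that a generic signal over a random set has a unique sparsest representation. Tropp \cite{Tro08} treated general incoherent dictionaries. Later papers reduce the randomness required \cite{KDB12}, allow sparse corruptions \cite{PBS13}, and refine the coherence conditions for random subdictionaries \cite{BMW15}. Their subjects are uniqueness, conditioning, and recovery.

\subsection{The Known Gap}

The size of a competing representation is the subject of \cite{Tro10}. That paper shows that a set $T$ disjoint from a linearly independent set $S$ can represent a generic signal over $S$ only if $s+\abs{T}\gtrsim\mu^{-1}\sqrt{s}$. This bound is vacuous for $s\ge\mu^{-2}$. To go further, the paper assumes
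\begin{equation}\label{eqn:weak}
\rho=\frac Nm,\qquad
\mu\le\frac{c_0}{\log N},\qquad
s\le\frac{c_0m}{\log N}.
\end{equation}

\begin{prop}[Tropp \cite{Tro10}]\label{prop:tropp}
Assume $\rho>2$ and \eqref{eqn:weak} with a small absolute constant $c_0$. Outside an event of probability $O(N^{-1})$, a random $S$ has this property: almost surely, each set $T$ disjoint from $S$ that represents a generic signal over $S$ satisfies%
\footnote{The estimates displayed in \cite[Sec.~V]{Tro10} appear to yield $1/(2\rho)$ in place of $2/\rho$. We compare with the larger, stated value. Our proofs do not use this proposition.}
$$
\abs{T}>(1+2/\rho)\,s.
$$
\end{prop}

We know of no later improvement on this factor.

\subsection{A Wider Gap}

Our first theorem shows that the gap does not close as the redundancy grows. It also covers sets $T$ that overlap $S$. Section~\ref{sec:two} contains the proof.

\begin{bigthm}[Arbitrary Redundancy]\label{thm:two}
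For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Assume
\begin{equation}\label{eqn:hyp}
D\ge 1/c
\quad\text{and}\quad
\mu^2\log(2\rho)\log(\rho D)\le c\log D.
\end{equation}
Outside an event of probability $D^{-cs}$, a random $S$ has this property: almost surely, each set $T$ that represents a generic signal over $S$ satisfies
\begin{equation}\label{eqn:two}
\abs{T\setminus S}\ge 2\abs{S\setminus T}-\varepsilon s.
\end{equation}
In particular, $\abs{T}\ge(2-\varepsilon)s$ when $T$ is disjoint from $S$.
\end{bigthm}

Up to a small error, then, each atom that is given up costs two new ones. For $D\ge e$, the second condition in \eqref{eqn:hyp} holds as soon as $\mu\log(2\rho)\le\sqrt{c/2}$. In a tight frame, the first condition reads $s\le cm$, with no logarithm.

When $\rho$ is small compared with $D$, the gap exceeds every constant. We prove this in Section~\ref{sec:log}.

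\begin{bigthm}[Moderate Redundancy]\label{thm:log}
There is an absolute constant $c>0$ with the following property. Assume
\begin{equation}\label{eqn:g}
1\le g\le c\cdot\min\left\{\frac1\mu,\ \frac{\log D}{\log(2\rho)}\right\}.
\end{equation}
Outside an event of probability $D^{-s/10}$, a random $S$ has this property: almost surely, each set $T$ with $\abs{S\cap T}\le s/2$ that represents a generic signal over $S$ satisfies $\abs{T}>gs$.
\end{bigthm}

The two theorems combine to strengthen Proposition~\ref{prop:tropp}.

\begin{cor}\label{cor:main}
Fix any $c_0>0$ and $\varepsilon\in(0,1)$. Assume \eqref{eqn:weak} and $N\ge N_0(c_0,\varepsilon)$. Outside an event of probability $N^{-1}$, the conclusion of Proposition~\ref{prop:tropp} holds with the bound
$$
\abs{T}\ge s\cdot\max\left\{2-\varepsilon,\ c_1\frac{\log(m/s)}{\log(2\rho)}\right\},
$$
where $c_1>0$ depends only on $c_0$.
\end{cor}

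For $\varepsilon<1/3$ and large $N$, this factor exceeds $1+2/\rho$ at every $\rho>2$. For bounded $\rho$, it is always at least of order $\log\log N$, and it has order $\log N$ when $s\le m^{1-\alpha}$. The examples in Section~\ref{sec:examples} limit further progress.

\begin{bigthm}[Upper Bounds]\label{thm:upper}
Fix $c_0>0$ and $\alpha,\eta\in(0,1)$.
\begin{enumerate}
\item There are arbitrarily large tight frames with $\rho=3$ and $\mu\le c_0/\log N$ in which, for each $s\le m^{1-\alpha}$, a random $S$ lies in the span of at most $4c_0^{-1}s\log N$ other atoms with probability $1-o(1)$.
\item There are a dictionary and a sparsity level with $\mu\le\eta$ and $D\ge1/\eta$ for which a random $S$ lies in the span of at most $(2+\eta)s$ other atoms with probability at least $1-\eta$.
\end{enumerate}
\end{bigthm}

By part 1), the worst-case factor under \eqref{eqn:weak} has order exactly $\log N$ when $\rho=3$ and $s\le m^{1-\alpha}$. By part 2), no condition that only makes $\mu$ and $1/D$ small can force a factor above two. The dictionary in part 2) is very redundant, and we do not claim that it satisfies \eqref{eqn:hyp}. It remains open whether two is optimal under \eqref{eqn:hyp}, and whether Theorem~\ref{thm:log} is sharp when $s$ is close to $m$.

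The method of \cite{Tro10} bounds the rank of $\Fee_{S\cup T}$ by a ratio of norms. We argue by counting: a short competing representation would give part of $S$ a description that is too brief for a random set. Several ingredients are borrowed. The fingerprints of Section~\ref{sec:analytic} follow the container method \cite{KW82,BMS15,ST15}, and we select them by sampling, as in Maurey's empirical method. The cores of Section~\ref{sec:algebra} come from the principal partition of a submodular function \cite{Fuj05}. The ratio of logarithms in \eqref{eqn:g} resembles the cell-sampling bounds for data structures; see \cite{DGW19}.

\section{Checks and Balances}\label{sec:algebra}

This section is purely algebraic. We first dispose of the signal, using an observation from \cite{CR06,Tro10}. Say that $T$ \emph{spans} $S$ if $\spn(S)\subset\spn(T)$.

\begin{lemma}\label{lem:generic}
Almost surely, every set $T$ that represents a generic signal over $S$ spans $S$.
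\end{lemma}

\begin{IEEEproof}
If $T$ does not span $S$, then $\{\bm{x}:\Fee_S\bm{x}\in\spn(T)\}$ is a proper subspace of $\CC^S$, hence a null set. There are finitely many sets $T$.
\end{IEEEproof}

When $T$ spans $S$, each atom of $S\setminus T$ takes part in a linear relation with atoms of $T$. The next lemma is the source of the number two. It finds a large space of relations that involves no more atoms of $T$ than of $S$.

For a space $\sW$ of coordinate vectors, $\supp\sW$ is the set of coordinates that do not vanish identically on $\sW$, and $\sW|_Z$ is the restriction of $\sW$ to the coordinates in $Z$.

\begin{lemma}[Balanced Subspace]\label{lem:balance}
Let $\delta\in(0,1)$, $J=\lceil30/\delta\rceil$, and $\kappa=J^{-J}$. Let $S_0,T_0$ be disjoint sets with $\abs{S_0}=n\ge1$ and $\abs{T_0}\le(2-\delta)n$. Suppose that restriction to $S_0$ maps a subspace $\sE\subset\CC^{S_0\cup T_0}$ bijectively onto $\CC^{S_0}$. Then some subspace $\sE'\subset\sE$ has support $S'\cup T'$, where $S'\subset S_0$ and $T'\subset T_0$ satisfy
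\begin{gather*}
\abs{T'}\le\abs{S'},\qquad \abs{S'}\ge\delta n/4,\\
\dim\sE'|_Z\ge\kappa\abs{Z}\quad\text{for all } Z\subset S'.
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Put $r=\abs{S_0\cup T_0}\le3n$. Define the \emph{excess} of a set $Y$ of coordinates by $\chi(Y)=\abs{Y\cap T_0}-\abs{Y\cap S_0}$.

\emph{Step 1: Cores.}
For $\lambda>0$, let $f_\lambda(\sW)=\dim\sW-\lambda\abs{\supp\sW}$. The \emph{$\lambda$-core} of a subspace $\sU\subset\sE$ is a maximizer $\sW$ of $f_\lambda$ over subspaces of $\sU$, chosen with least dimension. Compare $\sW$ with $\sU$, and then with the subspace of $\sW$ that vanishes on $Z$, to obtain
\begin{align}
\dim\sW&\ge\dim\sU-\lambda r,\label{eqn:core-dim}\\
\dim\sW|_Z&\ge\lambda\abs{Z}\quad\text{for all } Z\subset\supp\sW.\label{eqn:core-rob}
\end{align}

Cores are monotone: if $\sU'\subset\sU$ and $\lambda'\ge\lambda$, then the $\lambda'$-core $\sW'$ of $\sU'$ lies in $\sW$. Indeed, $f_\lambda(\sW+\sW')\le f_\lambda(\sW)$. The same inequality holds for $f_{\lambda'}$ because $\sW+\sW'$ has the larger support. We also have
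$$
f_{\lambda'}(\sW+\sW')+f_{\lambda'}(\sW\cap\sW')\ge f_{\lambda'}(\sW)+f_{\lambda'}(\sW').
$$
Hence $f_{\lambda'}(\sW\cap\sW')\ge f_{\lambda'}(\sW')$, and minimality of the dimension forces $\sW'\subset\sW$.

Partition $\supp\sW$ into \emph{classes}, placing two coordinates together when they are proportional on $\sW$. Requiring one coordinate to vanish removes exactly its class from the support. If $\sW'\subset\sW$, each class of $\sW'$ is a union of classes of $\sW$.

\emph{Step 2: Deleting classes.}
Set $\lambda_j=J^{j-J-1}$ for $0\le j\le J$, so that $\lambda_1=\kappa$ and $\lambda_J=1/J$. We construct $\sE=\sU_0\supset\sU_1\supset\cdots$. Let $\sW_i^j$ be the $\lambda_j$-core of $\sU_i$. These spaces decrease in both indices.

Suppose that $\chi(\supp\sW_{i-1}^J)>0$. Then some class of $\sW_{i-1}^J$ has positive excess. It contains a class of $\sW_{i-1}^{J-1}$ with positive excess, and so on. We thereby find a coordinate $v_i$ whose class in $\sW_{i-1}^j$ has excess at least one for \emph{every} $j$. Let $\sU_i$ be the subspace of $\sU_{i-1}$ that vanishes at $v_i$.

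Each step lowers the dimension by one. So the process halts at some time $k$, with $\dim\sU_k=n-k$ and $\chi(\supp\sW_k^J)\le0$. If $\supp\sW_k^J$ contains at least $\delta n/4$ elements of $S_0$, then $\sE'=\sW_k^J$ satisfies the lemma by \eqref{eqn:core-rob}. Otherwise $\dim\sW_k^J<\delta n/4$, since restriction to $S_0$ is injective. In that case \eqref{eqn:core-dim} gives
\begin{equation}\label{eqn:long}
k>n-\delta n/4-r/J.
\end{equation}

\emph{Step 3: A level with few losses.}
Assume \eqref{eqn:long}. By pigeonhole, there is $j\ge1$ for which
$$
\abs{\supp\sW_k^{j-1}\setminus\supp\sW_k^j}\le r/J.
$$
Abbreviate $\sW_i=\sW_i^j$ and $\sW^\star=\sW_k^{j-1}$. In passing from $\sW_{i-1}$ to $\sW_i$, the support loses the class of $v_i$ and some further set $C_i$. We claim that
\begin{equation}\label{eqn:loss}
\sum\nolimits_{i=1}^k\abs{C_i}\le3r/J.
\end{equation}

Let $Y_i=C_i\setminus\supp\sW^\star$. The sets $C_i$ are disjoint and avoid $\supp\sW_k$, so it suffices to show $\sum_i\abs{Y_i}\le2r/J$. Let $1+t_i$ be the dimension of the restriction of $\sW_{i-1}$ to the block $Y_i\cup\{v_i\}$. If $Y_i$ is nonempty, then $t_i\ge1$ because $Y_i$ avoids the class of $v_i$. Thus \eqref{eqn:core-rob} yields $\lambda_j\abs{Y_i}\le2t_i$ for every $i$.

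Let $Y$ be the union of the $k$ blocks. The space $\sW_{i-1}$ vanishes on all blocks before the $i$th, so by triangularity $\dim\sE|_Y\ge k+\sum_it_i$. Meanwhile $\sW^\star$ vanishes on $Y$, so \eqref{eqn:core-dim} implies
$$
\dim\sE|_Y\le n-\dim\sW^\star\le k+\lambda_{j-1}r.
$$
Therefore $\sum_i\abs{Y_i}\le2\lambda_{j-1}r/\lambda_j=2r/J$, which proves \eqref{eqn:loss}.

By \eqref{eqn:core-dim}, the support of $\sW_0$ contains at least $n-r/J$ elements of $S_0$, so its excess is at most $(1-\delta)n+r/J$. Each deleted class lowers the excess by at least one. Using \eqref{eqn:loss} and \eqref{eqn:long},
\begin{align*}
\chi(\supp\sW_k)&\le(1-\delta)n+r/J-k+3r/J\\
&\le-3\delta n/4+5r/J\le-\delta n/4.
\end{align*}
In view of \eqref{eqn:core-rob}, we may take $\sE'=\sW_k$.
\end{IEEEproof}

\section{Analytic Estimates}\label{sec:analytic}

We now collect the tools that bring in $\rho$, $\mu$, and the randomness of $S$.

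\subsection{Energy and Leverage}

Set $w_{uv}=\abs{\langle\atom_u,\atom_v\rangle}^2$ for $u\ne v$, and $w_{vv}=0$. The \emph{energy} of a set $Y$ is
$$
\en(Y)=\sum\nolimits_{u,v\in Y}w_{uv}=\fnorm{\Fee_Y^*\Fee_Y-\Id}^2.
$$
Write $\nul(Y)=\dim\ker\Fee_Y$. Each zero eigenvalue of the Gram matrix contributes one to the energy, so
\begin{equation}\label{eqn:null}
\nul(Y)\le\en(Y).
\end{equation}
The \emph{leverage} of an atom on a subspace $\sV\subset\CC^m$ is $\ell_{\sV}(v)=\norm{\bm{P}_{\sV}\atom_v}_2^2$, where $\bm{P}_{\sV}$ is the orthogonal projector. The definition of $\rho$ gives
\begin{equation}\label{eqn:bessel}
\sum\nolimits_vw_{uv}\le\rho
\quad\text{and}\quad
\sum\nolimits_v\ell_{\sV}(v)\le\rho\dim\sV.
\end{equation}
On a set of low energy, linear relations create leverage.

\begin{lemma}\label{lem:leverage}
Let $\sC\subset\CC^Y$ be a subspace of dimension $k$ with $\Fee_Y\sC\subset\sV$. If $\en(Y)\le k/4$, then $\sum_{v\in Y}\ell_{\sV}(v)\ge k/2$.
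\end{lemma}

\begin{IEEEproof}
The sum equals $\fnorm{\bm{P}_{\sV}\Fee_Y}^2$, which is at least
\begin{align*}
\fnorm{\bm{P}_{\sV}\Fee_Y\bm{P}_{\sC}}^2
&=\fnorm{\Fee_Y\bm{P}_{\sC}}^2\\
&=k+\trace\bigl(\bm{P}_{\sC}(\Fee_Y^*\Fee_Y-\Id)\bigr).
\end{align*}
By Cauchy--Schwarz, the trace is at least $-\sqrt{k\en(Y)}\ge-k/2$.
\end{IEEEproof}

\subsection{Fingerprints and Containers}

Fix parameters $r>0$ and $\theta,\nu\in(0,1]$ such that $q=2\nu r\le N$. A \emph{fingerprint} is a set $Q$ of at most $q$ atoms. There are at most $(eN/q)^q$ fingerprints. The \emph{container} of $Q$ is
$$
A(Q)=\Bigl\{v:\sum\nolimits_{u\in Q}w_{uv}\ge\nu\theta/2\Bigr\}.
$$
From \eqref{eqn:bessel},
\begin{equation}\label{eqn:container}
\abs{A(Q)}\le4\rho r/\theta.
\end{equation}
Given a weighted set of atoms, one container captures most of the atoms that correlate with it.

\begin{lemma}\label{lem:finger}
Let $\bm{\pi}\in[0,1]^N$ satisfy $\sum_u\pi_u\le r$, and put $d_v=\sum_uw_{uv}\pi_u$. Let $a_v\ge0$ be weights that vanish when $d_v<\theta$. Then some fingerprint $Q$ satisfies
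$$
\sum\nolimits_{v\notin A(Q)}a_v\le2\sum\nolimits_va_v\exp\bigl(-\nu d_v/(8\mu^2)\bigr).
$$
\end{lemma}

\begin{IEEEproof}
Place each atom $u$ in $Q$ independently with probability $\nu\pi_u$. Then $\sum_{u\in Q}w_{uv}$ is a sum of independent variables in $[0,\mu^2]$, and its mean is $\nu d_v$. By Chernoff's inequality, it falls below half its mean with probability at most $\exp(-\nu d_v/(8\mu^2))$. When $d_v\ge\theta$, this bounds $\Prob{v\notin A(Q)}$. A nonnegative variable exceeds twice its mean with probability less than $1/2$. Apply this fact to $\abs{Q}$ and to $\sum_{v\notin A(Q)}a_v$.
\end{IEEEproof}

\subsection{Random Sets}

We use only two facts about a random $S$. For fixed sets $Y,A$ and each $y>0$,
\begin{align}
\Prob{Y\subset S}&\le(s/N)^{\abs{Y}},\label{eqn:contain}\\
\Prob{\abs{S\cap A}\ge y}&\le2^s(\abs{A}/N)^y.\label{eqn:hit}
\end{align}
For the second, draw the atoms of $S$ in order and take a union bound over the positions of $\lceil y\rceil$ draws that land in $A$.

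\section{Sparsity Gap under Moderate Redundancy}\label{sec:log}

We start from a container and enlarge it until it holds a quarter of $S$. Every enlargement absorbs many atoms of $S\cup T$, so a small $T$ permits few enlargements. The final set is then too small to meet a random $S$ so often.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:log}]
Use fingerprints with parameters
$$
r=2gs,\qquad\theta=\frac1{96g},\qquad\nu=\frac1{400g},
$$
so that $q=s/100$. Hypothesis \eqref{eqn:g} says that $\mu g\le c$ and $D\ge(2\rho)^{g/c}$. For small $c$, it follows that $8\mu^2/\nu\le\theta$ and that the number of fingerprints is at most $(100e\rho D)^{s/100}\le D^{s/50}$.

By Lemma~\ref{lem:generic}, we must bound the probability that some $T$ with $\abs{S\cap T}\le s/2$ and $\abs{T}\le gs$ spans $S$. Suppose that $T$ does, and let $R=S\cup T$, so $\abs{R}\le r$.

Apply Lemma~\ref{lem:finger} with $\bm{\pi}$ the indicator of $R$. Take $a_v=d_v$ if $v\in R$ and $d_v\ge\theta$, and $a_v=0$ otherwise. Since $xe^{-x/b}\le b$, the container $A_0=A(Q)$ satisfies
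$$
\en(R\setminus A_0)\le\sum_{v\in R\setminus A_0}d_v
\le\theta r+2r\,\frac{8\mu^2}{\nu}\le3\theta r=\frac s{16}.
$$

Suppose that $A_i\supset A_0$ has been defined and that $\abs{S\cap A_i}\le s/4$. Put $\sV=\spn(A_i)$ and $Y=R\setminus A_i$. At least $s/4$ atoms of $S\setminus T$ lie in $Y$. Modulo $\sV$, each is a combination of atoms in $T\cap Y$. These relations are independent, and $\en(Y)\le s/16$. Lemma~\ref{lem:leverage} yields $\sum_{v\in Y}\ell_{\sV}(v)\ge s/8$.

Let $n_k$ count the atoms of $Y$ with leverage at least $2^{-k}$. Then $\sum_{k\ge1}2^{1-k}n_k\ge s/8$. Because $\sum_{k\ge1}k2^{1-k}=4$, some integer $k_i\ge1$ has $n_{k_i}\ge k_is/32$. Define
$$
A_{i+1}=\{v:\ell_{\sV}(v)\ge2^{-k_i}\}.
$$
This set contains $A_i$ and at least $k_is/32$ further atoms of $R$. By \eqref{eqn:bessel}, we have $\abs{A_{i+1}}\le2^{k_i}\rho\abs{A_i}\le(2\rho)^{k_i}\abs{A_i}$.

Since $\abs{R}\le2gs$, we must have $\sum_ik_i\le64g$. So the construction ends with a set $A$ for which $\abs{S\cap A}>s/4$. By \eqref{eqn:container}, for small $c$,
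$$
\abs{A}/N\le768g^2(2\rho)^{64g}/D\le D^{-1/2}.
$$
The set $A$ is determined by $Q$ and the sequence $(k_i)$, and there are at most $2^{64g}$ such sequences. By \eqref{eqn:hit}, the failure probability is at most
$$
D^{s/50}\cdot2^{64g}\cdot2^sD^{-s/8},
$$
which is at most $D^{-s/10}$ for small $c$.
\end{IEEEproof}

\section{Sparsity Gap under Arbitrary Redundancy}\label{sec:two}

When $\rho$ exceeds $D$, a single enlargement may swallow the whole dictionary. We need a way to locate atoms of $S$ whose cost does not depend on $\rho$.

Fix $\varepsilon$, and take $\kappa$ from Lemma~\ref{lem:balance} with $\delta=\varepsilon/2$. In this section, the parameters are
\begin{gather*}
\gamma=\frac\kappa2,\qquad
\theta=\frac{\gamma\varepsilon^2}{64},\qquad
r=\frac{4s}{\gamma^2},\\
\beta=\frac{\theta\log D}{4\log(\rho D)},\qquad
\nu=\frac{\beta\gamma^2}{8}.
\end{gather*}
We assume \eqref{eqn:hyp} with $c$ sufficiently small in terms of $\varepsilon$. Here $q=\beta s$ and $\beta\le1$, so the number of fingerprints is at most
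\begin{equation}\label{eqn:numQ}
(e\rho D/\beta)^{\beta s}\le e^sD^{\theta s/4}.
\end{equation}

For a subspace $\sV$, let $L(\sV)=\{v:\ell_{\sV}(v)\ge\gamma\}$. This set grows with $\sV$, and its size can be of order $\rho\dim\sV$. Removing one container eliminates the factor $\rho$.

\begin{lemma}\label{lem:list}
If $\dim\sV\le2s$, there are a fingerprint $Q$ and sets $H,X$ such that
$$
L(\sV)\subset A(Q)\cup H\cup X,\qquad\abs{H}\le r,\qquad\abs{X}\le\theta s,
$$
and $\en(Z)\le\theta\abs{Z}$ for every $Z\subset H$.
\end{lemma}

\begin{IEEEproof}
Write $L=L(\sV)$. Among vectors $\bm{\pi}\in[0,1]^N$ supported on $L$, choose one that minimizes
$$
\tfrac12\sum\nolimits_{u,v}w_{uv}\pi_u\pi_v-\theta\sum\nolimits_v\pi_v.
$$
The partial derivative in $\pi_v$ is $d_v-\theta$, where $d_v=\sum_uw_{uv}\pi_u$. So for $v\in L$ we have $\pi_v=1$ if $d_v<\theta$, and $\pi_v=0$ if $d_v>\theta$.

Put $M=\sum_v\pi_v$ and $\bm{F}=\sum_v\pi_v\atom_v\atom_v^*$. Then
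$$
\fnorm{\bm{F}}^2=\sum\nolimits_v\pi_v^2+\sum\nolimits_v\pi_vd_v\le2M.
$$
It follows that $\gamma M\le\trace(\bm{P}_{\sV}\bm{F})\le\sqrt{2s}\sqrt{2M}$, so $M\le r$.

Let $H=\{v\in L:d_v<\theta\}$. Since $\bm{\pi}$ equals one on $H$, we have $\abs{H}\le r$, and $\en(Z)\le\sum_{v\in Z}d_v\le\theta\abs{Z}$ for $Z\subset H$.

Apply Lemma~\ref{lem:finger} with $(a_v)$ the indicator of $L\setminus H$, and let $X=L\setminus(H\cup A(Q))$. We have $\abs{L}\le2\rho s/\gamma$ by \eqref{eqn:bessel}, while \eqref{eqn:hyp} gives
$$
\frac{\nu\theta}{8\mu^2}
=\frac{\gamma^2\theta^2\log D}{256\mu^2\log(\rho D)}
\ge\frac{\gamma^2\theta^2}{256c}\log(2\rho).
$$
Thus $\abs{X}\le(4\rho s/\gamma)(2\rho)^{-\gamma^2\theta^2/(256c)}\le\theta s$ for small $c$.
\end{IEEEproof}

Next we describe the trace that a short representation leaves in $S$. Let $Q$ be a fingerprint with container $A$. A \emph{certificate for $Q$} is a triple $(B,I,S')$ of sets of atoms, with $I\subset B$ and $S'\cap(A\cup B)=\emptyset$, that meets three conditions.
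\begin{enumerate}
\item[C1)] $\abs{B}\le\abs{I}+\abs{S'}$ and $\abs{B\cap A}\ge\theta s$.
\item[C2)] Each nonempty $Z\subset S'$ meets $L(\spn(B\cup(S'\setminus Z)))$.
\item[C3)] $\abs{L(\spn(B\cup S'))\setminus A}\le2r$.
\end{enumerate}
This definition does not refer to $S$.

\begin{lemma}\label{lem:exist}
Suppose that $T$ spans $S$ and violates \eqref{eqn:two}. Then there is a fingerprint $Q$ such that either $\abs{S\cap A(Q)}\ge\theta s$, or $S\supset I\cup S'$ for some certificate $(B,I,S')$ for $Q$.
\end{lemma}

\begin{IEEEproof}
The failure of \eqref{eqn:two} implies $\abs{T}\le2s$. Apply Lemma~\ref{lem:list} to $\sV=\spn(T)$, and note that $S\cup T\subset L(\sV)$. Write $A=A(Q)$, and assume $\abs{S\cap A}<\theta s$. Define
$$
I=S\cap T,\quad T_0=T\setminus S,\quad S_0=(S\cap H)\setminus(T\cup A).
$$
Then $n=\abs{S_0}\ge\abs{S\setminus T}-2\theta s$, and so
$$
\abs{T_0}<2n+4\theta s-\varepsilon s\le2n-\varepsilon s/2.
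$$
In particular, $n>\varepsilon s/4$ and $\abs{T_0}\le(2-\delta)n$.

Modulo $\spn(I)$, each atom of $S_0$ is a combination of atoms in $T_0$. Choose one such relation for each atom. These relations span a subspace $\sE\subset\CC^{S_0\cup T_0}$ that restricts bijectively to $\CC^{S_0}$ and that $\Fee$ maps into $\spn(I)$. Lemma~\ref{lem:balance} supplies $\sE'$, $S'$, and $T'$. We check that $(B,I,S')$ is a certificate, where $B=T'\cup I$.

The first half of C1) holds because $\abs{T'}\le\abs{S'}$. It also shows that $\abs{B\cup S'}\le2s$. Every vector in $\sE'$ extends to a null vector of $\Fee_{B\cup S'}$, so
$$
\nul(B\cup S')\ge\dim\sE'\ge\kappa\abs{S'}\ge\kappa\varepsilon^2s/32=4\theta s.
$$
Deleting an atom lowers the nullity by at most one, and deleting the atoms in $A\cup X$ from $B\cup S'$ leaves a subset of $H$. By \eqref{eqn:null},
$$
\nul(B\cup S')\le\abs{B\cap A}+\theta s+2\theta s.
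$$
The second half of C1) follows.

For C2), the space $\sE'|_Z$ has dimension $k\ge2\gamma\abs{Z}$, and $\Fee_Z$ maps it into $\spn(B\cup(S'\setminus Z))$. Moreover $\en(Z)\le\theta\abs{Z}\le k/4$. By Lemma~\ref{lem:leverage}, the atoms of $Z$ have average leverage at least $\gamma$ on this span.

Finally, C3) holds because $\spn(B\cup S')\subset\sV$ and $\abs{H}+\abs{X}\le2r$.
\end{IEEEproof}

Conditions C2) and C3) say that $B$ nearly determines $S'$. Condition C1) says that $B$ is easier to describe than a random set with the size of $I\cup S'$. Together they make certificates rare.

\begin{lemma}\label{lem:rare}
Fix a fingerprint $Q$. The probability that a random $S$ contains $I\cup S'$ for some certificate $(B,I,S')$ for $Q$ is at most
$$
2^{2r}\exp(2s+8r/\theta)\,D^{-\theta s}.
$$
\end{lemma}

\begin{IEEEproof}
Given $B$, we recover $S'$ by asking yes/no questions. Start with $Y=\emptyset$. While $L(\spn(B\cup Y))\setminus A$ contains an atom that has not been examined, examine the one with least index: ask whether it belongs to $S'$, and add it to $Y$ if so.

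By C3), the procedure stops within $2r$ questions. At that point $Y=S'$. Otherwise, C2) with $Z=S'\setminus Y$ would give an atom of $S'\setminus Y$ that is eligible and unexamined. The answers thus determine $S'$, so each $B$ admits at most $2^{2r}$ sets $S'$. It also admits at most $2^{\abs{B}}$ sets $I$.

Put $p=s/N$. By \eqref{eqn:contain} and C1), each certificate has $\Prob{I\cup S'\subset S}\le p^{\abs{B}}$. The total probability is therefore at most $2^{2r}$ times
\begin{align*}
\sum_{B:\,\abs{B\cap A}\ge\theta s}(2p)^{\abs{B}}
&\le D^{-\theta s}\sum_B(2p)^{\abs{B}}D^{\abs{B\cap A}}\\
&\le D^{-\theta s}(1+2p)^N(1+2pD)^{\abs{A}}.
\end{align*}
To finish, use $pN=s$, $pD=1/\rho$, and \eqref{eqn:container}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:generic}, it suffices to bound the probability of the two alternatives in Lemma~\ref{lem:exist}. For a fixed $Q$, estimates \eqref{eqn:hit} and \eqref{eqn:container} bound the first by $2^s(4r/(\theta sD))^{\theta s}$, and Lemma~\ref{lem:rare} bounds the second. Their sum is at most $C^sD^{-\theta s}$, where $C$ depends only on $\varepsilon$. By \eqref{eqn:numQ}, the total is at most $(eC)^sD^{-3\theta s/4}$. Since $D\ge1/c$, this is at most $D^{-\theta s/2}\le D^{-cs}$ for small $c$.
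\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
Under \eqref{eqn:weak}, we have $D\ge c_0^{-1}\log N$ and $\mu^2\log(2\rho)\log(\rho D)\le2c_0^2$. So \eqref{eqn:hyp} holds for large $N$. To control the failure probability, note that any set $T$ that is disjoint from $S$ and spans it satisfies, by \eqref{eqn:null},
\begin{equation}\label{eqn:small-s}
s\le\nul(S\cup T)\le\mu^2(s+\abs{T})^2.
\end{equation}
Hence $\abs{T}<2s$ is impossible unless $s\ge(\log N)^2/(9c_0^2)$. In that case Theorem~\ref{thm:two} fails with probability at most $N^{-2}$ for large $N$.

Now let $c\le1/13$ be a valid constant in Theorem~\ref{thm:log}. Put $c_1=c\min\{1,c_0^{-1}\log2\}$ and $g=c_1\log D/\log(2\rho)$. If $g\le1$, we are done. Otherwise \eqref{eqn:g} holds. By \eqref{eqn:small-s}, the inequality $\abs{T}\le gs$ forces $s\ge1/(4c^2)\ge40$. Also $D\ge\rho$, so $D\ge\sqrt{N/s}$. For $40\le s\le N/e$, the failure probability is at most $(s/N)^{s/20}\le(40/N)^2$.
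\end{IEEEproof}

\section{Limits on the Gap}\label{sec:examples}

This section proves the two parts of Theorem~\ref{thm:upper}.

\subsection{Blocks of Dirac Combs}

The first example is built from the Dirac comb \cite{DS89}. Let $n$ be an odd prime. Consider three orthonormal bases for the functions on $\mathbb{Z}_n^2$: the spikes, the normalized characters, and the normalized characters multiplied by the chirp $\exp(2\pi\mathrm{i}(x_1^2+x_2^2)/n)$. By the formula for Gauss sums, atoms from different bases have inner product of modulus $1/n$. Let $\Fee$ be the direct sum of $m/n^2$ such blocks. It is a tight frame with $\rho=3$ and $\mu=1/n$. For large $n$, we can choose a multiple $m$ of $n^2$ so that $c_0n/2\le\log N\le c_0n$.

Let $\Gamma$ be a subgroup of order $n$, and let $a,b\in\mathbb{Z}_n^2$. Restrict the character with frequency $b$ to the line $a+\Gamma$. The result is a combination of the $n$ spikes on $a+\Gamma$. It is also a combination of the $n$ characters with frequencies on $b+\Gamma^\perp$. All the coefficients are nonzero. Multiplying by the chirp gives a relation of the same form between the first and third bases.

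Suppose that a block contains at most $n$ atoms of $S$, and pick one. Among the $n+1$ lines through its index, one contains no other atom of $S$ from the same basis. This choice fixes $\Gamma$. Among the $n$ parallel lines available in the other basis of the relation, one avoids $S$. So the chosen atom lies in the span of $2n-1$ atoms outside $S$.

By \eqref{eqn:contain}, the probability that some block contains more than $n$ atoms of $S$ is at most $m(n^2s/m)^{n+1}$. This tends to zero when $s\le m^{1-\alpha}$. Off this event, at most $2ns\le4c_0^{-1}s\log N$ other atoms span $S$, which proves part 1).

\subsection{Edges and Vertices}

For part 2), we need a graph of large degree, embedded so that its edges are incoherent. We use the $\mathbb{Z}/2$-homology cover, whose Hilbert space embeddings were studied in \cite{AGS12}.

Let $a=\lceil1/\eta\rceil$. Regular graphs of each degree at least three exist with arbitrarily large girth \cite{ES63}. Take an $8a^2$-regular graph with edge set $E$ whose girth $h$ satisfies $(1-\eta)^{h-1}\le\eta/2$. Fix a vertex $o$, and let $\partial$ be the boundary map modulo two. The cover $G$ has a vertex for each $z\in\mathbb{F}_2^E$ such that $\partial z=o+v$ for some vertex $v$. It joins $z$ to $z+e$ for each edge $e$ at $v$. Thus $G$ is $8a^2$-regular. If it has $n_0$ vertices, it has $n_1=4a^2n_0$ edges.

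Choose unit vectors $\bm{b}_0,\bm{b}_1\in\RR^2$ with inner product $1-\eta$, and put $\bm{\psi}(z)=\bigotimes_{e\in E}\bm{b}_{z_e}$. For $z_e=0$, assign to the edge $\{z,z+e\}$ the unit vector
$$
\bigl(\bm{\psi}(z)-\bm{\psi}(z+e)\bigr)/\sqrt{2\eta}.
$$
These \emph{edge vectors} have coherence at most $\eta/2$. Indeed, for edges with labels $e\ne e'$, the tensor factors at $e$ and $e'$ each contribute $\sqrt{\eta/2}$ in modulus. For distinct edges $\{z,z+e\}$ and $\{z',z'+e\}$, either $z+z'$ or $z+z'+e$ is a nonempty edge set with zero boundary. So $z$ and $z'$ differ in at least $h-1$ coordinates other than $e$, and each contributes a factor $1-\eta$.

Now fix $G$ and let $k\to\infty$. Put $s=ak$ and $m=4a^2k$, and fix a $k$-dimensional subspace $\sK\subset\RR^m$. The dictionary consists of an orthonormal basis of $\sK$ and $m^3$ independent \emph{copies} of $G$. Copy $i$ uses a uniformly random linear isometry $\bm{U}_i$ of the tensor space into $\RR^m$, and independent uniform unit vectors $\bm{\xi}_{i,z}\in\sK$. Its atoms are the images of the edge vectors under $\bm{U}_i$, together with the normalizations of
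$$
\bm{\xi}_{i,z}+\tau\,\bm{U}_i\bm{\psi}(z),\qquad z\text{ a vertex of }G.
$$

First take $\tau=0$. We have already controlled pairs of basis atoms and pairs of edge atoms from one copy. In every other pair, the atoms are independent, and one is uniform on the sphere of a space of dimension at least $k$. Their inner product exceeds $\eta/2$ in modulus with probability at most $2e^{-k\eta^2/8}$. Since $N=O(k^3)$, we get $\mu\le\eta/2$ with probability $1-o(1)$. Because $n_0/k=n_1/m$,
$$
\mathbb{E}\,\Fee\Fee^*=m^2n_1(\Id+\bm{P}_{\sK})+\bm{P}_{\sK}.
$$
By independence, the expected squared Frobenius norm of the deviation from this mean is at most $m^3(n_0+n_1)^2=o(m^4)$. So for large $k$, some outcome spans $\RR^m$ and has $\mu\le\eta/2$ and $\rho\le3N/m$. Fix that outcome. By continuity, a small $\tau>0$ gives $\mu\le\eta$ and $\rho\le4N/m$, whence $D\ge m/(4s)=a\ge1/\eta$.

Modulo $\sK$, the atoms of an edge and its two endpoints satisfy a linear relation with three nonzero coefficients. So each atom in a copy lies in the span of $\sK$ and two other atoms of that copy. Except with probability $s^2/m^3+sk/N=o(1)$, a random $S$ avoids the basis of $\sK$ and meets each copy at most once. Then $2s+k\le(2+\eta)s$ other atoms span $S$. This proves part 2).

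\end{document}
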